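# EXACT CONVERGENCE RATES OF BATCH MEANS AND BLOCK BOOTSTRAP VARIANCE ESTIMATORS FOR QUANTILES OF MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the variance of a sample quantile of a stationary, geometrically ergodic Markov chain by resampling $b$ blocks of length $\ell$. The case $b=1$ is batch means or subsampling, and $b\ell\approx n$ is the block bootstrap. Under a moment condition and regularity conditions near the quantile, we find the bias and the normal limit law whenever $\log^2n\le\ell\le n^{1-\delta}$ and $n^\delta\le b\ell\le n$. No such $\ell$ gives the block bootstrap a relative error of smaller order than $n^{-1/4}$. Under smoothness of order two, batch means has bias $O(\ell^{-1})$, as it has for averages, and attains the order $n^{-1/3}$. Under smoothness of any known order $\nu>1/2$, an extrapolated estimator attains the order $n^{-\nu/(2\nu+1)}$, which cannot be improved even for independent data. The conditions are verified, with $\nu=2$, for random walk Metropolis samplers with regular light-tailed targets in any dimension.

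*Key words and phrases:* Batch means, block bootstrap, $m$ out of $n$ bootstrap, Markov chain Monte Carlo, quantile, subsampling.

## 1. Introduction

Let $X_1,\ldots,X_n$ be consecutive terms of a stationary sequence with marginal quantile function $Q$, and put $q=Q'$. Fix $p\in(0,1)$. The quantile $\xi=Q(p)$ is estimated by the order statistic of rank $[np]+1$, whose variance we denote by $\sigma_n^2$. Under weak dependence and moment conditions,

$$n\sigma_n^2\to\theta=q(p)^2s,\qquad s=\sum_{j\in\mathbb Z}\mathrm{Cov}(1\{X_0\le\xi\},1\{X_j\le\xi\}).\tag{1.1}$$

A standard error therefore involves both a density and a spectral density. Resampling is attractive because it estimates neither of them explicitly.

For independent data its accuracy is well understood. Hall and Martin (1988) show that the bootstrap variance has relative error of exact order $n^{-1/4}$. Cheung and Lee (2005) use resamples of size $m=o(n)$ and obtain the order $n^{-\nu/(2\nu+1)}$ for densities of Hölder order $\nu\in(1/2,1]$. Hall *et al.* (1989) obtain faster rates for smoother densities by smoothing with kernels of suitable order.

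For dependent data, Sun and Lahiri (2006) prove consistency of the block bootstrap for sample quantiles. In simulation and Markov chain Monte Carlo it is common to use instead the sample variance of quantiles computed within batches: see Wood and Schmeiser (1995), Doss *et al.* (2014) and Alexopoulos *et al.* (2019). Kuffner *et al.* (2017) connect the two methods by letting the number of resampled blocks vary, and derive convergence rates for the resulting estimator of the distribution function. We know of no exact rates for the variance estimators.

The corresponding theory for averages is classical: see Carlstein (1986), Künsch (1989) and Flegal and Jones (2010). There the bias is of order $\ell^{-1}$, and the best block length $\ell$ is of order $n^{1/3}$. This theory does not transfer by linearization, because the Bahadur remainder of a batch quantile has relative size $\ell^{-1/4}$. Even a Berry–Esseen bound, such as that of Lahiri and Sun (2009), resolves only the order $\ell^{-1/2}$.

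We give, for geometrically ergodic Markov chains satisfying the conditions of Section 2, one limit theorem which runs from batch means to the full block bootstrap. Section 3 states it and deduces the rates of the individual methods. Section 4 constructs an estimator with the minimax rate for each order of smoothness above $1/2$. Section 5 treats the Metropolis algorithm, and Section 6 sums up. All proofs are in the Appendix.

## 2. Block resampling

Consider the blocks $(X_i,\ldots,X_{i+\ell-1})$, $i\in\mathcal I$. For overlapping blocks, $\mathcal I=\{1,\ldots,n-\ell+1\}$ and we put $c_{\mathcal I}=4/3$. For disjoint blocks, $\mathcal I=\{1+j\ell:0\le j<[n/\ell]\}$ and $c_{\mathcal I}=2$. Draw $b$ blocks at random with replacement, and let $\xi^*$ be the $k$-th smallest of the $m=b\ell$ values drawn. The usual rank is $k=[mp]+1$, but we require only that

$$\alpha=k-mp-\tfrac12$$

be bounded. The estimator of $\theta$ is

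$$\hat\theta_{b,\ell}=m\,\mathrm{Var}^*(\xi^*),\tag{2.1}$$

where the asterisk denotes conditioning on the data, and the estimator of $\sigma_n^2$ is $\hat\theta_{b,\ell}/n$. This is the resampling scheme of Kuffner *et al.* (2017). It needs no simulation: $\mathbb P^*(\xi^*\le x)$ is a tail probability of the $b$-fold convolution of the empirical law of the number of values at most $x$ in a block.

From now on $X_i$ is a fixed real function of $Y_i$, where $(Y_i)_{i\in\mathbb Z}$ is a stationary Markov chain with kernel $P$ and invariant law $\mu$. Let $F$ be the distribution function of $X_0$, and write

$$U_i=F(X_i),\qquad I_i(u)=1\{U_i\le u\},\qquad S_i(u)=\sum_{j=i}^{i+\ell-1}I_j(u).$$

For $r\ge2$ and $j=(j_2,\ldots,j_r)\in\mathbb Z^{r-1}$, let $c_r(u,j)$ be the joint cumulant of $I_0(u),I_{j_2}(u),\ldots,I_{j_r}(u)$, and let $\langle j\rangle$ be the diameter of $\{0,j_2,\ldots,j_r\}$. Put

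$$\kappa_r(u)=\sum_jc_r(u,j),\qquad\gamma_r(u)=-\sum_j\langle j\rangle c_r(u,j).$$

Thus $s=\kappa_2(p)$, and we write $\gamma=\gamma_2(p)$. A function is Hölder of order $a>0$ if its derivative of order $\lceil a\rceil-1$ is Hölder continuous with exponent $a-\lceil a\rceil+1$. The following conditions refer to an open interval $\mathcal O$ containing $p$.

**(A1)** There are $V\ge1$ with $\mu(V)<\infty$, and $\rho\in(0,1)$, such that $|P^j\zeta(y)-\mu(\zeta)|\le C\rho^jV(y)$ for all $j$, $y$ and $|\zeta|\le V$. Also, $\mathbb E\{V(Y_0)\mid U_0=u\}$ is bounded on $\mathcal O$.

**(A2)** We have $s>0$. For each $t_0>0$ there are $C,c>0$ such that $|\mathbb Ee^{itS_1(u)}|\le Ce^{-c\ell}$ for all $\ell$, $u\in\mathcal O$ and $t_0\le|t|\le\pi$.

**(A3)** We have $\mathbb E|X_0|^\eta<\infty$ for some $\eta>0$. On $\mathcal O$, $q$ exists, is positive and is Hölder of order $\nu>1/2$, and $\kappa_r,\gamma_r$ are Hölder of order $\nu+2-r$ for $2\le r<\nu+2$.

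**(A4)** For each $j\ge1$, $\mathbb P(U_j=U_0\mid U_0=u)$ has a limit $\chi_j$ as $u\to p$, and
$$\mathbb P(|U_0-p|\le h,\ |U_j-p|\le h,\ U_j\ne U_0)=o(h)\quad\text{as }h\to0.$$

Condition (A2) is the usual aperiodicity condition for integer-valued sums. For $\nu<1$, the requirement on $\kappa_2$ and $\gamma_2$ follows from (A1). Condition (A4) allows ties, such as those caused by rejected Metropolis proposals. We put $\chi=1+2\sum_{j\ge1}\chi_j$, which is finite by (A1). For independent data, only the assumptions on $q$ and $\eta$ are restrictions, and $s=p(1-p)$, $\gamma=0$, $\chi=1$.

## 3. Convergence rates

To give an explicit bias constant we use one more condition.

**(D)** We have $\nu\ge2$, and $q'$, $\kappa_2'$ and $\kappa_3$ are differentiable at $p$.

This is automatic if $\nu>2$. If $\nu=2$, the three functions are Lipschitz, so they are differentiable almost everywhere in $\mathcal O$. With all functions evaluated at $p$, define

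$$B(\alpha)=\frac32\kappa_2''+\frac{15\kappa_2'^2-8\kappa_3'-1+12\alpha\kappa_2'}{12s}+\frac{q'}q\Big(4\kappa_2'+2\alpha-\frac{\kappa_3}s\Big)+s\Big(\frac{q''}q+\frac{q'^2}{2q^2}\Big).\tag{3.1}$$

Our first result refines (1.1).

**THEOREM 3.1.** *Assume (A1)–(A3) with $\eta>2$. Then $n\sigma_n^2/\theta=1+O(n^{-\min(\nu,2)/2})$. If (D) also holds, then*

$$n\sigma_n^2/\theta=1+\{\gamma/s+B([np]-np+\tfrac12)\}n^{-1}+o(n^{-1}).$$

For independent data this goes back to David and Johnson (1954). Our main theorem concerns arbitrary sequences $b$ and $\ell$ such that, for some $\delta>0$,

$$\log^2n\le\ell\le n^{1-\delta},\qquad n^\delta\le m=b\ell\le n.\tag{3.2}$$

**THEOREM 3.2.** *Assume (A1)–(A4) and (3.2), and put*

$$v_n^2=c_{\mathcal I}\,\frac\ell n+\frac{2\chi}{(\pi s)^{1/2}}\,\frac{m^{1/2}}n.\tag{3.3}$$

*There are constants*

$$\beta_n=\frac\gamma{s\ell}+O(m^{-\min(\nu,2)/2})\tag{3.4}$$

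*such that $(\hat\theta_{b,\ell}/\theta-1-\beta_n)/v_n$ converges in distribution to $N(0,1)$. Under (D), the remainder in (3.4) is $B(\alpha)/m+o(1/m)$. If $\eta>4$ and $m\le n^{1-\delta}$, then also*

$$\mathbb E(\hat\theta_{b,\ell}/\theta-1)^2=(\beta_n^2+v_n^2)\{1+o(1)\}.\tag{3.5}$$

The first term of (3.3) is the familiar one for averages. For independent data, the second is the variance found by Hall and Martin (1988) and Cheung and Lee (2005). The two have the same order when $b\asymp\ell$. Hence, increasing the number of blocks up to about $\ell$ reduces the bound on the remainder in (3.4) at no cost in the order of the variance.

**COROLLARY 3.1.** *Assume (A1)–(A4) and (3.2).*

(i) *Let $b=[n/\ell]$. Then $\hat\theta_{b,\ell}/\theta-1$ is not $o_p(n^{-1/4})$ for any choice of $\ell$. If $\ell/n^{1/4}\to\infty$ and $\ell/n^{1/2}\to0$, then $n^{1/4}(\hat\theta_{b,\ell}/\theta-1)$ converges in distribution to $N(0,2\chi(\pi s)^{-1/2})$.*

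(ii) *Let $b=1$ and $\nu\ge2$. Then $\ell\asymp n^{1/3}$ gives relative error $O_p(n^{-1/3})$. If (D) holds and $\eta>4$, then for any $\ell$ satisfying (3.2),*

$$\mathbb E(\hat\theta_{1,\ell}/\theta-1)^2=\{\gamma/s+B(\alpha)\}^2\ell^{-2}+c_{\mathcal I}\ell/n+o(\ell^{-2}+\ell/n).\tag{3.6}$$

(iii) *Let $1/2<\nu\le1$. Then $b\asymp\ell\asymp n^{1/(2\nu+1)}$ gives relative error $O_p(n^{-\nu/(2\nu+1)})$.*

For fixed $\alpha$ and a nonzero bias coefficient, the leading terms of (3.6) are minimized at

$$\ell=[2\{\gamma/s+B(\alpha)\}^2n/c_{\mathcal I}]^{1/3}.$$

Tuning $\ell$ for the indicator series $I_i(p)$ omits $B(\alpha)$, and so in general gives the wrong constant. The common choice $\ell=n^{1/2}$ gives only the order $n^{-1/4}$.

Part (iii) shows that the rate of Cheung and Lee (2005) survives dependence. A single block does not suffice for this. For the median of independent double exponential data, where $\nu=1$, batch means has bias of exact order $\ell^{-1/2}$ and cannot improve on $n^{-1/4}$: see Section A.4.

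## 4. Extrapolation and the minimax rate

Under (D), the error of $\hat\theta_{b,\ell}$ is at least of order $n^{-1/3}$ whenever $\gamma/s+B(\alpha)/b$ stays away from zero. We can go further by removing the two sources of bias separately. For $\ell$ we use the two-length correction of Politis and Romano (1995). For $m$ we use Richardson extrapolation, as in Bickel and Yahav (1988) and Bickel and Sakov (2002).

Let $r=\lceil\nu/2\rceil-1$. Compute $\hat\theta_{m/\ell,\ell}$ at the ranks $[mp]+1,\ldots,[mp]+2r+1$. Interpolate these values by a polynomial in $\alpha$ of degree at most $2r$, and call its value at zero $\bar\theta(m,\ell)$. Choose $w_1,\ldots,w_{r+1}$ with $\sum_jw_j=1$ and $\sum_jw_jj^{-i}=0$ for $1\le i\le r$. Take $\ell=\lceil\log^2n\rceil$, let $m\asymp n^{2/(2\nu+1)}$ be a multiple of $2\ell$, and define

$$\tilde\theta=\sum_{j=1}^{r+1}w_j\{2\bar\theta(jm,2\ell)-\bar\theta(jm,\ell)\}.\tag{4.1}$$

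For $\nu\le2$ this is just $2\hat\theta_{b,2\ell}-\hat\theta_{2b,\ell}$ with $b=m/(2\ell)$.

**THEOREM 4.1.** *Under (A1)–(A3), $\tilde\theta/\theta-1=O_p(n^{-\nu/(2\nu+1)})$, and the same order holds in root mean square if $\eta>4$. These bounds are uniform over chains which share the interval and the constants in (A1)–(A3), including positive lower bounds for $s$ and $q(p)$. For suitable values of these constants, no estimator has relative error $o_p(n^{-\nu/(2\nu+1)})$ uniformly over the independent sequences in this class.*

Thus dependence costs nothing in rate, and the block length needs no tuning. The rates that Hall *et al.* (1989) obtain with higher-order kernels are reached here by resampling observed values only.

## 5. Metropolis samplers

Consider the stationary random walk Metropolis chain on $\mathbb R^d$ with centred, nondegenerate normal proposal increments. Its target density, also denoted by $\mu$, is taken to be positive and continuously differentiable. Let $X_i$ be the first coordinate of $Y_i$, and let $a(y)$ be the probability of accepting a move from $y$.

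**PROPOSITION 5.1.** *Suppose that the ergodicity bound in (A1) holds with $V\propto\mu^{-1/2}$, that*

$$\{1+|\nabla\log\mu(y)|\}\mu(y)^{1/2}\le C(1+|y|)^{-d-1},\tag{5.1}$$

*and that the density of $X_0$ has a Lipschitz derivative near $\xi$. Then (A1)–(A4) hold with $\nu=2$, and $\chi=\mathbb E\{2/a(Y_0)-1\mid X_0=\xi\}$.*

Jarner and Hansen (2000) establish the required ergodicity when, as $|y|\to\infty$,

$$\frac y{|y|}\cdot\nabla\log\mu(y)\to-\infty\quad\text{and}\quad\limsup\frac y{|y|}\cdot\frac{\nabla\mu(y)}{|\nabla\mu(y)|}<0.$$

All hypotheses of the proposition hold, for example, for normal targets. For the samplers it covers, the block bootstrap, batch means and $\tilde\theta$ attain relative errors of orders $n^{-1/4}$, $n^{-1/3}$ and $n^{-2/5}$ respectively.

## 6. Conclusion

Under our conditions, the error of a block resampling variance estimator for a quantile has two asymptotically independent parts. One comes from estimating the dependence and is governed by $\ell$. The other comes from estimating the density and is governed by $b\ell$. Batch means ties the two scales together, while the block bootstrap fixes the second at $n$. Separating them and extrapolating yields the minimax rate.

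The results are asymptotic and assume a stationary start. We have not treated data-driven choices of $b$ and $\ell$, and (4.1) may be negative in finite samples.

## Appendix

### A.1 *Preliminaries*

Constants $C,c>0$ may change from line to line, $n$ is large, and $u,u'\in\mathcal O$. We shrink $\mathcal O$ when necessary. Note that $\mathbb P(U_0\le u)=u$ on $\mathcal O$ and that $X_i=Q(U_i)$ almost surely.

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. We write $A_n\prec a_n$, or $A_n=O_\prec(a_n)$, if $|A_n|\le a_n\log^Cn$ outside an event of negligible probability. Put

$$h=m^{-1/2},\qquad L=\log^{C_0}n,\qquad[x]_L=\max\{-L,\min(x,L)\},$$

where $C_0\ge1$ is fixed in Section A.3. Until that section we do not use the restriction $\ell\le n^{1-\delta}$.

By (A1), the joint law of at most $n$ stretches of the chain, separated by gaps of at least $j$, is within $Cn\rho^j$ in total variation of the product law. For two stretches the bound is $C\rho^j$. Splitting a cumulant at its largest gap therefore gives $|c_r(u,j)|\le C_r\rho^{\langle j\rangle/r}$. Also, $c_r(\cdot,j)$ is Lipschitz with a constant depending only on $r$.

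Let $\ell\kappa_{r,\ell}(u)$ be the $r$-th cumulant of $S_1(u)$. Then $\kappa_{r,\ell}(u)=\sum_j(1-\langle j\rangle/\ell)_+c_r(u,j)$, so that

$$\kappa_{r,\ell}=\kappa_r+\gamma_r/\ell+O(e^{-c\ell}),\qquad\kappa_{r,\ell}(u)-\kappa_{r,\ell}(u')\prec|u-u'|+n^{-1}.\tag{A.1}$$

The same two bounds on $c_r$ show that $\kappa_r$ and $\gamma_r$ are Hölder of every order below one. Write $s_\ell=\kappa_{2,\ell}(p)$, and let $g$ and $G_0$ be the density and distribution function of $N(0,s_\ell)$.

Integration of the Dirichlet kernel gives, for bounded integer-valued $S$,

$$\mathbb P(S\ge k)=\frac12+\frac1{2\pi}\int_{-\pi}^\pi\frac{\mathrm{Im}\,\mathbb Ee^{it(S-k+1/2)}}{2\sin(t/2)}\,dt.\tag{A.2}$$

Now take $b$ *independent* copies of $(Y_1,\ldots,Y_\ell)$. Let $U^\circ$ be the $k$-th smallest of their $U$-values, and let $S^\circ(u)$ count those at most $u$. Define $\psi(\tau,u)=\mathbb E\exp[i\tau h\{S^\circ(u)-mu\}]$ and

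$$H(u,y)=\frac12+\frac1{2\pi}\int_{|\tau|\le\pi/h}\mathrm{Im}\{\psi(\tau,u)e^{i\tau y}\}\frac{h\,d\tau}{2\sin(\tau h/2)}.$$

By (A.2), the distribution function of $(U^\circ-p)/h$ is

$$G(x)=H(p+hx,x-\alpha h),\qquad|x|\le L.\tag{A.3}$$

**LEMMA A.1.** *Under (A1) and (A2), uniformly in $u$,*

$$|\mathbb Ee^{itS_1(u)}|\le e^{-c\ell t^2}\quad(|t|\le\pi),\qquad\mathbb P\{h|S^\circ(u)-mu|\ge x\}\le2e^{-cx^2}.\tag{A.4}$$

*For every fixed $R$, uniformly in $u$ and $y$,*

$$H(u,y)=\Phi\{y/\kappa_{2,\ell}(u)^{1/2}\}+\sum_{j=1}^{R-1}h^jH_j(u,y)+O(h^R),\tag{A.5}$$

*and this may be differentiated any fixed number of times in $y$. Here $H_j$ is the $N(0,\kappa_{2,\ell}(u))$ density times a polynomial in $y$ with the parity of $j+1$. Its coefficients are smooth functions of $\kappa_{2,\ell}(u),\ldots,\kappa_{j+2,\ell}(u)$.*

PROOF. We use the spectral method of Nagaev (1957); see also Kontoyiannis and Meyn (2003). On the space with norm $\sup|\zeta|/V$, the operator $P$ has the simple eigenvalue 1, and the rest of its spectrum lies in the disc of radius $\rho$. The operator $\zeta\mapsto P(e^{zI(u)}\zeta)$ is analytic in $z$, and for $|z|\le1$ it is within $C|z|$ of $P$, uniformly in $u$. Perturbation of the simple eigenvalue gives, for complex $|z|\le z_0$,

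$$\mathbb Ee^{zS_1(u)}=A(z,u)\lambda(z,u)^\ell+O(\rho_1^\ell),\qquad|A-1|+|\lambda-1|\le C|z|,$$

with $\rho_1<1$. For small $z_0$ and large $\ell$, the function $\ell^{-1}\log\mathbb Ee^{zS_1(u)}$ is thus analytic and uniformly bounded on this disc.

Chernoff's inequality now gives the second part of (A.4), using only (A1). Since $\kappa_{2,\ell}(u)\ge s/2$, Taylor expansion gives the first part for small $|t|$, and (A2) gives it for the remaining $t$.

It follows that $|\tau|>\log n$ contributes negligibly to $H$ and its $y$-derivatives. For $|\tau|\le\log n$,

$$\log\psi=\sum_{r=2}^{R+1}h^{r-2}\kappa_{r,\ell}(u)\frac{(i\tau)^r}{r!}+O(h^R|\tau|^{R+2}).$$

Expand $\psi\cdot(\tau h/2)/\sin(\tau h/2)$ in powers of $h$. The remainder is $O(h^R|\tau|e^{-c\tau^2})$. For $j\ge1$, the coefficient of $h^j$ is $\exp\{-\kappa_{2,\ell}(u)\tau^2/2\}$ times a combination of positive powers of $i\tau$ with the parity of $j$. Each factor $i\tau$ becomes $\partial_y$ on integration, which proves (A.5). □

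### A.2 *Proof of Theorem* 3.1

Put

$$D(x)=\frac{Q(p+hx)-\xi}{hq(p)},\qquad W=[(U^\circ-p)/h]_L,\qquad T=D(W).$$

**LEMMA A.2.** *Under (A1)–(A3), $\mathbb ET=O(h^{\min(\nu,1)})$ and*

$$\mathrm{Var}\,T=s+\gamma/\ell+\sum_{1\le i<\nu/2}B_{i,\ell}(\alpha)m^{-i}+O(m^{-\nu/2}).\tag{A.6}$$

*Here $B_{i,\ell}$ is a polynomial of degree at most $2i$, whose coefficients are bounded and do not depend on $m$. Under (D), $\mathrm{Var}\,T=s+\gamma/\ell+sB(\alpha)/m+o(1/m)$.*

PROOF. Substitute (A.5) into (A.3), taking $R$ large. The function $\kappa_{r,\ell}$ occurs only in terms carrying at least the factor $h^{r-2}$. By (A.1) and (A3), Taylor expansion in $hx$ and $\alpha h$ gives, for $|x|\le L$,

$$G(x)=G_0(x)+\sum_{1\le j<\nu}h^jG_j(x)+O(h^\nu e^{-cx^2}+h^{\nu+1}).$$

Every factor $h$ arising in this expansion comes with a factor $x$ or with $\alpha\partial_y$. Hence $G_j/g$ is a polynomial in $x$ with the parity of $j+1$, and has degree at most $j$ in $\alpha$. Likewise, $D'(x)$ is a polynomial in $hx$ with constant term one, plus $O(|hx|^\nu)$.

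For any distribution functions $G,\tilde G$ and any continuously differentiable $f$,

$$\int f([x]_L)\,d(\tilde G-G)(x)=-\int_{-L}^Lf'(x)\{\tilde G(x)-G(x)\}\,dx.\tag{A.7}$$

Use this with $f=D^i$ to compare $G$ with $G_0$. We obtain an expansion of $\mathbb ET^i$ with error $O(h^\nu)$. Up to a negligible term, the coefficient of $h^j$ is the integral over $\mathbb R$ of a function with the parity of $i+j$. Thus $\mathbb ET$ contains only odd powers of $h$, and $\mathbb ET^2$ only even powers. This proves the first two assertions.

Under (D), carry the expansion to order $h^2$. The integrated remainder is $o(h^2)$ by dominated convergence. The functions $\gamma_2$ and $\gamma_3$ affect the second-order terms by only $O(h^2/\ell)$. Up to $o(1)$ changes in the coefficients, which preserve parity,

$$G_1=\tfrac12\kappa_2'xg'+\tfrac16\kappa_3g''-\alpha g,$$

$$\begin{aligned}G_2={}&(\tfrac14\kappa_2''x^2-\tfrac1{24}+\tfrac12\alpha^2)g'+(\tfrac16\kappa_3'-\tfrac12\alpha\kappa_2')xg''\\&+(\tfrac1{24}\kappa_4+\tfrac18\kappa_2'^2x^2-\tfrac16\alpha\kappa_3)g'''+\tfrac1{12}\kappa_2'\kappa_3xg^{(4)}+\tfrac1{72}\kappa_3^2g^{(5)}.\end{aligned}$$

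Integration by parts in (A.7) gives $\mathbb EW=h(\kappa_2'/2+\alpha)+o(h)$ and

$$\mathrm{Var}\,W=s_\ell+h^2(\tfrac32s\kappa_2''+\tfrac54\kappa_2'^2-\tfrac23\kappa_3'-\tfrac1{12}+\alpha\kappa_2')+o(h^2),$$

$$\mathrm{Cov}(W,W^2)=h(4s\kappa_2'-\kappa_3+2\alpha s)+o(h).$$

Finally, expansion of $D$ gives

$$\mathrm{Var}\,T=\mathrm{Var}\,W+h\frac{q'}q\mathrm{Cov}(W,W^2)+h^2s^2\Big(\frac{q''}q+\frac{q'^2}{2q^2}\Big)+o(h^2),$$

and collecting terms yields (3.1). □

Now take $b=1$ and $\ell=n$. By (A.4), the event $|U^\circ-p|>hL$ has negligible probability. Since $\mathbb E\max_i|X_i|^\eta\le Cn$ and $\eta>2$, Hölder's inequality shows that $n\sigma_n^2-q(p)^2\mathrm{Var}\,T$ is negligible. Theorem 3.1 follows from Lemma A.2. □

### A.3 *Proof of Theorem* 3.2

Define $\beta_n=s^{-1}\mathrm{Var}\,T-1$. Lemma A.2 gives (3.4) and its refinement. Put

$$\varepsilon=(\ell/n)^{1/2},\qquad\omega=m^{1/4}n^{-1/2},\qquad r_n=n^{-c}(\varepsilon+\omega),$$

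with $c>0$ sufficiently small. Let $\hat{\mathbb E}$ denote averaging over the blocks $i\in\mathcal I$, and define

$$Z_i(u)=\ell^{-1/2}\{S_i(u)-\ell u\},\qquad\bar F(u)=\ell^{-1}\hat{\mathbb E}S_i(u),\qquad\hat u=\inf\{u:\bar F(u)\ge p\},$$

$$\Delta=\hat{\mathbb E}Z_i(p)^2-s_\ell,\qquad K(v)=h^{-1}\int g\{(u-v)/h\}\,d\bar F(u)-1.$$

The main task is to prove that, under (A1)–(A3),

$$\hat\theta_{b,\ell}/q(p)^2=\mathrm{Var}\,T+\Delta-2s_\ell K(\hat u)+O_\prec(r_n).\tag{A.8}$$

*Step 1: concentration.* Let $\zeta$ be a function of $a$ consecutive states, with $|\zeta|\le1$. Split a sum of $M\le n$ consecutive translates of $\zeta$ into residue classes modulo $a+\lceil\log^2n\rceil$. Each class is independent up to a negligible error in total variation. Bernstein's inequality gives

$$\sum_{i=1}^M(\zeta_i-\mathbb E\zeta)\prec(Ma)^{1/2}\|\zeta\|_2+a.\tag{A.9}$$

Apply this with $a=1$ to indicators of intervals with endpoints on a grid of mesh $n^{-3}$, and use monotonicity. Note that $\bar F$ is an average of empirical distribution functions of stretches of length at least $n/2$. Uniformly in $i,u,u'$, we obtain

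$$Z_i(u)\prec1,\qquad Z_i(u)-Z_i(u')\prec|u-u'|^{1/2}+\ell^{-1/2},\tag{A.10}$$

$$\bar F(u)-u\prec n^{-1/2},\qquad\bar F(u)-\bar F(u')-(u-u')\prec(|u-u'|/n)^{1/2}+n^{-1}.\tag{A.11}$$

In particular, $\hat u-p\prec n^{-1/2}$ and $\bar F(\hat u)-p\prec n^{-1}$. Integration by parts also gives $K(v)\prec\omega$ and $hK'(v)\prec\omega$, uniformly for $|v-p|\le hL$.

If $\zeta$ is a function of a block with $\zeta\prec1$ and $|\zeta|\le n^C$, truncation and (A.9) give

$$(\hat{\mathbb E}-\mathbb E)\zeta\prec\varepsilon\|\zeta\|_2+\varepsilon^2.\tag{A.12}$$

For disjoint blocks, use the odd and even blocks as the two classes. The bound is uniform in $u$ and $|t|\le\pi$ for $\zeta=Z_i(u)^r$, $Z_i(u)^2-Z_i(p)^2$ and $e^{itS_i(u)}$. Indeed, it holds on a grid of mesh $n^{-3}$ in both variables. Each cell in $u$ contains $O_\prec(1)$ observations, and these belong to a fraction $O_\prec(\varepsilon^2)$ of the blocks.

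By (A1), for an interval $J\subset\mathcal O$, the covariance of $1_J(U_0)$ and $1_J(U_j)$ is at most $C|J|\rho^{|j|}$ in absolute value. Hence $\|Z_i(u)-Z_i(p)\|_2^2\le C|u-p|$. From (A.12) we get $\Delta\prec\varepsilon$ and, uniformly for $|u-p|\le2hL$,

$$\hat{\mathbb E}Z_i(u)^2-\{\hat{\mathbb E}Z_i(u)\}^2=\kappa_{2,\ell}(u)+\Delta+O_\prec(r_n).\tag{A.13}$$

Let $U^*$ and $S^*(u)$ be the resample versions of $U^\circ$ and $S^\circ(u)$. Given the data, $S^*(u)$ has mean $m\bar F(u)$ and is a sum of $b$ independent terms, each with range $O_\prec(\ell^{1/2})$. Choose $C_0$ large. Then (A.11) and Hoeffding's inequality show that, outside an event of negligible probability,

$$|\hat u-p|\le hL/2,\qquad\mathbb P^*(|U^*-p|>hL/2)\le e^{-\log^2n}.$$

Also $\max_i|X_i|\le\exp(\log^{3/2}n)$ outside such an event. We may therefore truncate either $(U^*-p)/h$ or $(U^*-\hat u)/h$ at $\pm L$, with negligible effect on $\hat\theta_{b,\ell}$.

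*Step 2: proof of (A.8) for $b\ge n^{\delta/10}$.* For $|u-p|\le2hL$, put

$$\varphi=\mathbb Ee^{i\tau Z_1(u)/\sqrt b},\qquad\hat\varphi=\hat{\mathbb E}e^{i\tau\{Z_i(u)-\hat{\mathbb E}Z_i(u)\}/\sqrt b},$$

so that $\psi=\varphi^b$. By (A.12), each empirical central moment of fixed order differs from the population moment by $O_\prec(\varepsilon)$.

For $|\tau|\le\log n$, expand both functions to a fixed order so high that $b$ times the remainder is $O_\prec(\tau^2/n)$. This is possible because $b\ge n^{\delta/10}$. Terms of degree three or more contribute $O_\prec(\tau^2\varepsilon b^{-1/2})$ to $b(\hat\varphi-\varphi)$. By (A.13), and since $\varphi=1+O(\tau^2/b)$,

$$\hat\varphi^b=\psi\{1-\Delta\tau^2/2+O_\prec(\tau^2r_n)\}.$$

For $|\tau|\le c_0\sqrt b$ with $c_0$ small, the empirical moment bounds give $|\hat\varphi|\le e^{-c\tau^2/b}$. For $c_0\sqrt b\le|\tau|\le\pi/h$, (A.4) and (A.12) give $|\hat\varphi|\le1-c$. So $\hat\varphi^b$ is negligible for $\log n<|\tau|\le\pi/h$, and (A.2) yields

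$$\mathbb P^*(U^*\le u)=H(u,y)+\tfrac12\Delta\,\partial_y^2H(u,y)+O_\prec(r_n),\qquad y=\{\bar F(u)-p\}/h-\alpha h.$$

Set $u=\hat u+hx$ with $|x|\le L$, and let

$$e(x)=\{\bar F(\hat u+hx)-\bar F(\hat u)\}/h-x.$$

By (A.11), $e(x)\prec\omega$ and $y=x-\alpha h+e(x)+O_\prec(\omega^2)$. By (A.1) and (A.5), replacing the first argument of $H$ by $p+hx$ costs $O_\prec(n^{-1/2})=O_\prec(\omega m^{-1/4})$. The first two $y$-derivatives of $H$ at $(p+hx,x-\alpha h)$ are $g(x)$ and $g'(x)$, up to $O_\prec(h)$. Therefore, uniformly for $|x|\le L$,

$$\mathbb P^*\{(U^*-\hat u)/h\le x\}=G(x)+e(x)g(x)+\tfrac12\Delta g'(x)+O_\prec(r_n).\tag{A.14}$$

Let $\hat D(x)=\{Q(\hat u+hx)-Q(\hat u)\}/\{hq(p)\}$ and $\nu'=\min(\nu,1)$. Then

$$\hat D(x)-D(x)=\frac1{hq(p)}\int_0^{\hat u-p}\{q(p+hx+v)-q(p+v)\}\,dv\prec\omega h^{\nu'-1/2}\le r_n.$$

So $\hat\theta_{b,\ell}/q(p)^2=\mathrm{Var}^*T^*+O_\prec(r_n)$, where $T^*=D([(U^*-\hat u)/h]_L)$. Since $D'=1+O_\prec(h^{\nu'})$, (A.7) and (A.14) give $\mathbb E^*T^*-\mathbb ET\prec\varepsilon+\omega$ and

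$$\mathbb E^*T^{*2}-\mathbb ET^2=-\int_{-L}^L2x\{eg+\tfrac12\Delta g'\}\,dx+O_\prec(r_n)=\Delta-2s_\ell K(\hat u)+O_\prec(r_n).$$

The last equality uses $xg=-s_\ell g'$ and integration by parts. As $\mathbb ET=O(h^{\nu'})$, the squared means differ by $O_\prec(r_n)$. This proves (A.8).

*Step 3: proof of (A.8) for $b<n^{\delta/10}$.* Here $\ell\ge n^{9\delta/10}$, so $K(\hat u)\prec\omega=\varepsilon(b/\ell)^{1/4}\le r_n$.

Now let $\varphi$ and $\hat\varphi$ denote the population and empirical characteristic functions of $S_i(u)$ at $t$. Both lie in the unit disc, whence

$$|\hat\varphi^b-\varphi^b-b\varphi^{b-1}(\hat\varphi-\varphi)|\le b^2|\hat\varphi-\varphi|^2.$$

The difference $|\hat\varphi-\varphi|$ is $O_\prec(\varepsilon)$ and is also at most $2\ell|t|$. Thus (A.2) gives, uniformly in $u$,

$$\mathbb P^*(U^*\le u)-\mathbb P(U^\circ\le u)=b(\hat{\mathbb E}-\mathbb E)\,\mathbb P(U^\circ\le u\mid\text{first block})+O_\prec(b^2\varepsilon^2).$$

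Put $T^*=D([(U^*-p)/h]_L)$ and $\zeta_j=\mathbb E(T^j\mid\text{first block})$. By (A.7),

$$\mathbb E^*T^{*j}-\mathbb ET^j=b(\hat{\mathbb E}-\mathbb E)\zeta_j+O_\prec(b^2\varepsilon^2),\qquad j=1,2.\tag{A.15}$$

Let $Z^{(1)},\ldots,Z^{(b)}$ be the values of $Z_1(p)$ in the independent blocks, and let $Z^\circ=b^{-1/2}\sum_jZ^{(j)}$. Applying (A.10) to each block gives, uniformly for $|x|\le L$,

$$h\{S^\circ(p+hx)-k\}=x+Z^\circ+O_\prec(b^{1/2}\ell^{-1/4}).$$

Hence $T=-Z^\circ+O_\prec(b^{1/2}\ell^{-1/4})$. All these variables are bounded by a power of $n$, so it follows that

$$\zeta_2=\{(Z^{(1)})^2+(b-1)s_\ell\}/b+\zeta',\qquad\zeta'\prec1,\qquad\|\zeta'\|_2\prec b^{1/2}\ell^{-1/4}.$$

By (A.12) and (A.15),

$$\mathbb E^*T^{*2}-\mathbb ET^2=\Delta+O_\prec(b^{3/2}\ell^{-1/4}\varepsilon+b^2\varepsilon^2)=\Delta+O_\prec(r_n).$$

Similarly $\mathbb E^*T^*-\mathbb ET\prec b\varepsilon$. Since $\mathbb ET=O(\ell^{-1/4})$, the squared means again differ by $O_\prec(r_n)$. This completes the proof of (A.8).

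*Step 4: the limit law.* Summability of the second and fourth cumulants gives

$$\mathrm{Cov}\{Z_i(p)^2,Z_{i+j}(p)^2\}=2s^2(1-|j|/\ell)_+^2+O(\ell^{-1})$$

for $|j|\le2\ell$. For larger $|j|$ the covariance is $O(\ell^2\rho^{|j|-\ell})$. Therefore $\mathrm{Var}\,\Delta\sim c_{\mathcal I}s^2\varepsilon^2$.

Put $K_n(y)=K(p+hy)/\omega$ and $g_{j,y}=g\{(U_j-p)/h-y\}$, with $y$ in a bounded set. The mean of $K_n(y)$ is negligible. By (A1), $|\mathrm{Cov}(g_{0,y},g_{j,y'})|\le Ch\rho^{|j|}$. By (A4), this covariance divided by $h$ tends to $\chi_{|j|}\Gamma(y-y')$, where $\chi_0=1$ and $\Gamma$ is the $N(0,2s)$ density. The weights of the observations in $\bar F$ are $O(1/n)$, and all but $O(\ell)$ of them are $\{1+o(1)\}/n$. Dominated convergence gives

$$\mathrm{Cov}\{K_n(y),K_n(y')\}\to\chi\Gamma(y-y'),\qquad\Gamma(0)=\tfrac12(\pi s)^{-1/2}.$$

The same covariance bound with $g'$ in place of $g$ gives $\mathbb EK_n'(y)^2\le C$. So $K_n$ is tight in the space of continuous functions on any compact interval.

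A joint cumulant of $g_{j,y}$ with one or two of the $I_i(p)$ is at most $C\min(h,\rho^{R/2})$ in absolute value, where $R$ is the diameter of the time indices. Summing, we find that the covariances of $K(p+hy)$ with $\Delta$ and with $\bar F(p)$ are $O_\prec(n^{-1})$. Hence $K_n(y)$ is asymptotically uncorrelated with $\Delta/\varepsilon$ and with $n^{1/2}\{\bar F(p)-p\}$.

Consider any fixed linear combination of these normalized variables. Replacing $\bar F$ by the ordinary empirical distribution function changes it by $o(1)$ in $L^2$. Cut the resulting sum into alternate stretches of lengths $M=[n^{1-\delta/2}]$ and $2\ell$. The short stretches have total variance $O(\ell/M)=o(1)$. The sums over the long stretches are independent up to a negligible error in total variation. By (A.9) each is $O_\prec(n^{-c})$, and each is bounded by a power of $n$. Lindeberg's theorem gives joint asymptotic normality.

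Thus $K_n$ converges to a stationary Gaussian process, independent of the limit of $(\Delta/\varepsilon,n^{1/2}\{\bar F(p)-p\})$. By (A.11),

$$(\hat u-p)/h=-(m/n)^{1/2}\,n^{1/2}\{\bar F(p)-p\}+o_p(1).$$

Pass to a subsequence along which $m/n$ converges. Stationarity and independence then show that $\Delta/\varepsilon$ and $K(\hat u)/\omega$ converge to independent centred normal variables, with variances $c_{\mathcal I}s^2$ and $\chi\Gamma(0)$. This limit does not depend on the subsequence. Together with (A.8), it proves the asserted convergence.

*Step 5: mean squared error.* If $m\le n^{1-\delta}$, then

$$K(\hat u)-K(p)\prec\omega(m/n)^{1/2}\le r_n.$$

If $\eta>4$, then $\hat\theta_{b,\ell}\le m\max_iX_i^2$ has $L^{\eta/2}$ norm bounded by a power of $n$. By Hölder's inequality, events of negligible probability contribute negligibly to its second moment. So (A.8) holds with $K(p)$ in place of $K(\hat u)$, and with a remainder that is $o(\varepsilon+\omega)$ in $L^2$. The moment calculations in Step 4 now give (3.5). □

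### A.4 *Proof of Corollary* 3.1

In (i), $m\sim n$, so $v_n\ge cn^{-1/4}$. Whatever $\beta_n$ may be, the normal limit excludes an error $o_p(n^{-1/4})$. For the stated range of $\ell$, $\beta_n=o(n^{-1/4})$ and the second term of (3.3) dominates.

In (ii), $m=\ell$, the first term of (3.3) dominates, and $\beta_n=O(\ell^{-1})$. Formula (3.6) follows from (3.5). In (iii), $\beta_n=O(\ell^{-\nu})$ and $v_n^2\asymp\ell/n$. □

In the double exponential example, $D(x)=x+hx|x|+O(h^2|x|^3)$. Lemma A.2 for uniform data gives $\mathrm{Var}\,W=s+O(h^2)$ and $\mathbb EW=O(h)$. Hence $\beta_n\sim2hs^{-1}\int|x|^3g(x)\,dx$. For $b=1$ this gives $|\beta_n|+v_n\ge c\{\ell^{-1/2}+(\ell/n)^{1/2}\}\ge cn^{-1/4}$.

### A.5 *Proof of Theorem* 4.1

Every estimator in (4.1) satisfies (3.2) and has resample size at most $n^{1-\delta}$, for small $\delta$. The bounds $\mathrm{Var}\,\Delta=O(\varepsilon^2)$ and $\mathrm{Var}\,K(p)=O(\omega^2)$ do not use (A4), and here $\varepsilon=o(\omega)$. By (A.8) and Step 5, each estimator differs from its value of $q(p)^2\mathrm{Var}\,T$ by $O_p(\omega)$, and by $O(\omega)$ in $L^2$ if $\eta>4$.

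All the weights are bounded. Interpolation replaces $\alpha$ by zero in (A.6). The weights $w_j$ remove the powers $m^{-i}$, and the combination of two block lengths removes $\gamma/\ell$. The total error is of order

$$m^{-\nu/2}+m^{1/4}n^{-1/2}\asymp n^{-\nu/(2\nu+1)}.$$

The estimates used depend on the chain only through the stated constants, which gives uniformity.

For the lower bound, compare independent samples from two laws on $[0,1]$. The first is uniform. The second has quantile density

$$q_1(u)=1+cw^\nu\zeta\{(u-p)/w\},\qquad w=n^{-1/(2\nu+1)},$$

where $\zeta$ is smooth and compactly supported, $\zeta(0)=1$ and $\int\zeta=0$. Both satisfy (A1)–(A3) with constants free of $n$. Their chi-squared divergence is $\int_0^1du/q_1(u)-1=O(c^2/n)$. For small $c$, the laws of the two samples are therefore within $1/2$ in total variation. Their values of $\theta$ have ratio $(1+cw^\nu)^2$. An estimator with relative error $o_p(w^\nu)$ under both would yield a consistent test between them, which is impossible. □

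### A.6 *Proof of Proposition* 5.1

Bound (5.1) gives $\mu(V)<\infty$, local boundedness of $\mathbb E\{V(Y_0)\mid X_0=x\}$, and a finite second moment. The marginal density is positive, so $q$ has a Lipschitz derivative near $p$. It remains to check (A2), (A4) and the smoothness of the cumulant sums.

*Condition (A2).* Let $A$ be the union of two balls of equal size, one in $\{y_1<\xi-1\}$ and one in $\{y_1>\xi+1\}$. The density of accepted moves is bounded below on $A\times A$. We can therefore construct the chain so that, at each even time at which it is in $A$, with a fixed probability the next two states are independent and uniform on $A$. When this happens, mark the first of the two.

Given the marks and all unmarked states, $S_1(u)$ is a constant plus a binomial$(M,1/2)$ variable, where $M$ counts the marks. Hence

$$|\mathbb Ee^{itS_1(u)}|\le\mathbb E|\cos(t/2)|^M,\qquad\mathrm{Var}\,S_1(u)\ge\mathbb EM/4.$$

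Apply the Chernoff argument of Lemma A.1 to the visits of $(Y_{2i})$ to $A$, and a binomial bound to the marks. This gives $\mathbb P(M<c\ell)\le Ce^{-c\ell}$, and (A2) follows.

*Condition (A4).* Almost surely, $X_j=X_0$ exactly when all $j$ proposals are rejected. By dominated convergence, $\chi_j=\mathbb E[\{1-a(Y_0)\}^j\mid X_0=\xi]$, which gives the formula for $\chi$. If some proposal is accepted, then $X_j$ is the first coordinate of one of the $j$ proposals. Each of these has a bounded conditional density given the past, so the second probability in (A4) is $O(h^2)$.

*Third cumulants.* Let $J=(u,u']$. After time shifts, the increment of $c_3$ from $u$ to $u'$ is a sum of three terms of the form

$$|J|\,(\mathbb E_J-\mathbb E)\{\zeta(Y_i)\zeta'(Y_j)\},\qquad i\le j.$$

Here $\zeta,\zeta'$ are centred and bounded by one, and $\mathbb E_J$ conditions on $U_0\in J$. Recall that $\mathbb E_JV(Y_0)\le C$.

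If $0\le i\le j$, two applications of (A1) bound the term by $C|J|\rho^j$. Reversibility handles $i\le j\le0$. If $i<0<j$, the conditional expectation given $Y_0$ is $P^{|i|}\zeta\cdot P^j\zeta'$. Each factor is also bounded by one, so the product is at most $CV\rho^{(j-i)/2}$ in absolute value. The Lipschitz constant of $c_3(\cdot,j)$ thus decays geometrically in $\langle j\rangle$, and $\kappa_3,\gamma_3$ are Lipschitz.

*Second cumulants.* Work in $L^2(\mu)$, and let $\Pi$ be the projection on constants. A reversible, geometrically ergodic chain has $\|P-\Pi\|<1$ (Roberts and Rosenthal (1997)). So $R=(I-P+\Pi)^{-1}$ is bounded and self-adjoint. Testing the spectral gap on indicators of small balls gives $\inf a>0$. Also, $a$ is locally Lipschitz with $|\nabla a|\le C(1+|\nabla\log\mu|)$.

Put $x=Q(u)$ and $\iota_j(y)=a(y)^{-j}1\{y_1\le x\}$. Then

$$\kappa_2(u)=2\langle\iota_0,R\iota_0\rangle-u-u^2,\qquad\gamma_2(u)=-2\langle\iota_0,(R^2-R)\iota_0\rangle.$$

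Let $w$ be the proposal density. We have $R^{-1}=a-M$, where $M$ is now the self-adjoint operator with kernel

$$M(y,z)=w(z-y)/\max\{\mu(y),\mu(z)\}-1$$

with respect to $\mu$. Hence $R\iota_j=\iota_{j+1}+RM\iota_{j+1}$, and

$$\langle\iota_0,R\iota_0\rangle=\langle\iota_0,\iota_1\rangle+\langle\iota_1,M\iota_1\rangle+\langle RM\iota_1,M\iota_1\rangle,$$

$$\langle\iota_0,R^2\iota_0\rangle=\langle\iota_1,\iota_1\rangle+2\langle\iota_2,M\iota_1\rangle+2\langle RM\iota_2,M\iota_1\rangle+\|RM\iota_1\|^2.$$

Write $E(z)=(1+|z|)^{-d-1}$. Using (5.1) and $\max\{\mu(y),\mu(z)\}\ge\{\mu(y)\mu(z)\}^{1/2}$, we obtain the following bounds, in which all integrands are locally Lipschitz.

- The term $\langle\iota_i,\iota_j\rangle$ is a Lebesgue integral over $\{z_1\le x\}$. Its integrand and the gradient of that integrand are $O(E(z))$.
- The term $\langle\iota_i,M\iota_j\rangle$ is a Lebesgue integral over $\{y_1\le x,z_1\le x\}$. Its integrand and the gradient of that integrand are $O(E(y)E(z))$.
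- The function $M\iota_j$ is the integral of $M(\cdot,z)\mu(z)a(z)^{-j}$ over $\{z_1\le x\}$. This integrand and its $z$-gradient have $L^2(\mu)$ norms $O(E(z))$.

Each of these therefore has a Lipschitz derivative in $x$, the last as an $L^2(\mu)$-valued function. Since $R$ is bounded, $\kappa_2$ and $\gamma_2$ have Lipschitz derivatives near $p$. This completes the proof of (A3) with $\nu=2$. □
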